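# Lyapunov Optimization with an Arbitrary Bandit Learner: Fixed Objectives Suffice for Adaptive Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

In wireless scheduling, task allocation and constrained reinforcement learning, Lyapunov methods minimize a weighted sum of outcomes, with weights given by queue lengths. These weights change at every step and react to the past, whereas a stochastic bandit algorithm is guaranteed only for one fixed objective. We show that fixed objectives are enough. Consider any set of arms, each returning a random cost and a $d$-dimensional outcome, and suppose that every fixed linear objective can be learned with regret $\mathcal R$ in $T$ pulls. Using these learners as black boxes, our policy `LyAny` has regret $\tilde O(d^6(\mathcal R+\sqrt T))$ against all stationary randomized policies, for every adaptively chosen sequence of weights. With unit costs, a variant has the same expected regret when oblivious weights are revealed only after each pull. As a result, drift-plus-penalty control inherits the unconstrained rate for regret and for the constraint violation on every time window, without Slater's condition. With any $\sqrt T$-regret learner, MaxWeight scheduling keeps its $1/\epsilon$ backlog scaling up to logarithms. We also prove that a polynomial factor in $d$ is necessary, and that minimizing the drift at every step is impossible at this rate.

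## 1 Introduction

Multi-armed bandit theory provides algorithms for maximizing one fixed reward over many kinds of action spaces, including convex bodies, function spaces and policies of Markov decision processes. Controllers in practice face several criteria at once, and they usually balance them by the Lyapunov method. Each requirement gets a queue, and each action is chosen to make the queue-weighted outcome small.

For example, a base station that selects beams for several users must favor whichever user is currently behind. Its objective therefore changes after every transmission, in response to its own decisions. An algorithm for a fixed reward promises nothing in this situation.

Cayci, Zheng and Eryilmaz (2022) handled this difficulty for $K$ arms, random costs, a budget $B$ and one constraint satisfying Slater's condition. Their algorithm `LyOn` has $O(\sqrt{KB\log B})$ regret. They proposed drift minimization as a general design methodology, and left multiple constraints and infinitely many arms open. Their analysis uses a confidence interval for each arm, so it does not show how far the methodology extends.

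We prove that it extends to every problem in which each fixed linear objective can be learned. No further structure is needed.

### 1.1 Main Contributions

- *Adaptive objectives:* Theorem 1 converts learners for fixed objectives into one policy for adaptively changing objectives. The arms are arbitrary, the costs are random, and the learners need only an expected regret bound.
- *Lyapunov control with any learner:* Theorem 2 treats a budget and $m$ constraints without Slater's condition, and bounds the violation on every time window. Corollary 1 bounds the backlog of physical queues.
- *Adversarial objectives:* Theorem 3 covers oblivious weights that are hidden until after the pull.
- *Limits:* Proposition 2 shows that a factor $\sqrt d$ is unavoidable. It also shows that step-by-step drift minimization, on which the analysis of `LyOn` rests, is unattainable in general.

### 1.2 Related Work

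Bandits with knapsacks were introduced by Badanidiyuru, Kleinberg and Slivkins (2013), and extended to convex constraints by Agrawal and Devanur (2014). Modular primal-dual methods (Immorlica et al. 2019; Castiglioni, Celli and Kroer 2022; Bernasconi, Castiglioni and Celli 2024) assume a primal algorithm that withstands adaptively changing objectives. Sankararaman and Slivkins (2021) point out that this is a strong premise. Theorem 1 derives such an algorithm, for regret against a fixed comparator, from stochastic learners.

Lyapunov control goes back to Tassiulas and Ephremides (1992), and is developed in Neely (2010). Its bandit versions rely on confidence sets (Liu et al. 2021; Cayci, Zheng and Eryilmaz 2022; Freund, Lykouris and Weng 2023) or regression oracles (Guo and Liu 2024). The recent primal method of Ben Yahmed (2026) also uses regression oracles. We use neither.

In reinforcement learning, Miryoosefi et al. (2019) and Miryoosefi and Jin (2022) reduce constrained problems to unconstrained and reward-free solvers, respectively. Their guarantees concern the final policy. Offline-to-online reductions (Kalai and Vempala 2005; Hazan et al. 2018) call an optimization oracle that incurs no regret. Here every step of a learner is a real pull, charged at weights that the learner was not designed for. To our knowledge, Theorems 1 and 3 are new.

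We borrow several tools:

- halfspace responses from Blackwell (1956);
- centroid cuts from Grünbaum (1960) and Bertsimas and Vempala (2004);
- continuous exponential weights from Cover (1991);
- paying for restarts with negative regret from Hazan and Li (2016) and Bubeck, Lee and Eldan (2017);
- exponential Lyapunov functions as a substitute for Slater's condition from Sinha and Vaze (2024) and Yu, Lee and Lee (2026).

## 2 Constrained Reward Maximization over an Arbitrary Arm Space

Let $\mathbb A$ be a measurable set of arms. Pulling arm $a$ returns an observation drawn from an unknown distribution that depends only on $a$. A *causal policy* chooses the $n$th arm $a_n$ from past observations and internal randomness. Norms are Euclidean unless marked otherwise.

In the constrained problem, the observation includes a cost $X\in[0,1]$, a reward $R\in[0,1]$ and penalties $Y\in[0,1]^m$. Every arm has mean cost at least a known $\mu>0$. Play stops at $N(B)=\min\{n:\sum_{i\le n}X_i>B\}$. For levels $c\in[0,1/\mu]^m$, the problem is

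$$
\mathtt{OPT}(B)=\sup_\pi\Big\{\mathbb E\sum_{n\le N(B)}R_n\;:\;\mathbb E\sum_{n\le N(B)}Y_n\le cB\Big\}.\tag{1}
$$

**Definition 1 (Window Violation).** The window violation of a run is

$$
\mathtt{VIO}(B)=\max_{j\le m}\ \max_{1\le s\le t\le N(B)}\ \sum_{n=s}^t(Y_{n,j}-c_jX_n).
$$

Unlike the constraint in (1), this measure does not let a long overload be offset at another time.

We solve (1) through a more general problem. The observation now includes a cost $X\in[0,1]$ and an outcome $Z\in\mathbb R^d$ with $\|Z\|\le1$. Their means $x(a)$ and $g(a)$ are scaled so that $x(a)>0$ and $\|g(a)\|\le x(a)$. The *rate region* is

$$
\mathcal K=\overline{\operatorname{conv}}\{g(a)/x(a):a\in\mathbb A\}.
$$

It is the closure of the set of outcomes per unit cost attained by stationary randomized policies. Let $\Theta$ be either the unit ball or its nonnegative part.

**Definition 2 (Drift Regret).** Before pull $n$, a weight $\theta_n\in\Theta$ is announced. It may depend on the entire past. The drift regret over $T$ pulls is

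$$
\mathtt{DR}(T)=\max_{t\le T}\ \max_{z\in\mathcal K}\ \sum_{n\le t}\langle\theta_n,Z_n-X_nz\rangle .
$$

**Assumption 1 (Fixed Objectives Are Learnable).** There is a known $\mathcal R=\mathcal R(T)$ with the following property. For each $\theta\in\Theta$ and $u\in[-3,3]$, we have a causal policy, called a *learner*, such that the mean loss $\ell(a)=\langle\theta,g(a)\rangle-ux(a)$ satisfies

$$
\mathbb E\sum_{n\le T}\big(\ell(a_n)-\inf_a\ell(a)\big)\le\mathcal R .
$$

With unit costs, $u$ plays no role.

**Application to Wireless Scheduling.** Let an arm be a beam and power configuration. Let $Z$ record arrivals minus offered service for $d$ users, and let $\theta_n$ be proportional to the queue lengths. Assumption 1 asks only that a fixed weighted throughput can be learned. Corollary 1 then bounds all buffers at all times.

## 3 Outline of the Design Methodology and Main Results

**(i) Choice of the Oracle.** Drift arguments need only a comparison with one stationary randomized policy. Section 4 shows that the stronger comparison with the best arm for each $\theta_n$ cannot be attained.

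**(ii) Tracking a Given Rate.** Fix a target rate $z$. The weights for which no stored mixture of arms is known to match $z$ form a convex set. For weights in this set, `LyTrack` runs the learner of the set's center. If the loss becomes large, we show that either $z$ is unattainable or a reweighting of the learner's own past arms handles a constant fraction of the set. The second event can occur only $O(d\log T)$ times.

**(iii) Competing with All Rates.** `LyAny` keeps exponential weights over candidate rates and tracks $2d$ targets around their mean. The targets must be replaced when the distribution moves. Any such movement means that one target has beaten the mean, and this gain pays for the new trackers.

**(iv) Closing the Loop.** Taking $\theta_n$ to be the gradient of a Lyapunov function gives the regret, violation and backlog bounds.

## 4 The Stationary Randomized Oracle

For problem (1), set $d=m+1$, $\rho=\sqrt d/\mu$ and $Z=(-R,Y)/\rho$, and use nonnegative weights. This meets the scaling of Section 2. Define

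$$
r^*=\max\{r:(-r,y)/\rho\in\mathcal K\text{ for some }y\le c\},
$$

where we assume that the set is nonempty.

**Proposition 1 (Optimality Gap).** $\mathtt{OPT}(B)\le r^*(B+1)$.

It therefore suffices to compete with a fixed rate. The next result limits what Assumption 1 can imply.

**Proposition 2 (Limits).** There are unit-cost classes of environments that satisfy Assumption 1 on the unit ball, with $\mathcal R$ an absolute constant times $\sqrt T$, for which the following hold.

(a) For $2\le d\le\sqrt T$, every policy has $\mathbb E\,\mathtt{DR}(T)=\Omega(\sqrt{dT})$ for some environment and some adaptive weights.

(b) For fixed $d\ge3$, every policy has

$$
\mathbb E\sum_{n\le T}\Big(\langle\theta_n,Z_n\rangle-\min_{z\in\mathcal K}\langle\theta_n,z\rangle\Big)=\Omega\big(T^{d/(d+2)}\big)
$$

for some environment and some adaptive weights.

Both propositions are proved in Appendix B.

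## 5 Algorithm Design Based on Fixed-Objective Learners

Fix $T\ge3$ and $\delta\in(0,1/2]$, and put

$$
\delta_0=\frac{\delta}{5dT^2},\qquad J=\Big\lceil\log_2\frac2{\delta_0}\Big\rceil,\qquad \nu=\sqrt{128\,T\ln\frac{4J}{\delta_0}},\qquad \beta=J(4\mathcal R+4\nu+8).
$$

Lemma 2 in Appendix A combines $J$ copies of a learner into a *boosted learner*. With probability at least $1-\delta_0$, it satisfies $\sum_{n\le T}(\ell(a_n)-\inf\ell)\le\beta$.

**Definition 3 (Frame).** Let $\xi\in\mathbb R^d$ have a log-concave density. A frame for $\xi$ is a point $\bar\xi$ of its support and an invertible matrix $A$ such that, for all $v$,

$$
\tfrac12\|A^\top v\|\le\operatorname{sd}\langle v,\xi\rangle\le\|A^\top v\|,\qquad
|\langle v,\mathbb E\xi-\bar\xi\rangle|\le\frac{\|A^\top v\|}{80\sqrt d}.
$$

Here $\operatorname{sd}$ is the standard deviation. The mean and the square root of the covariance form a frame. The slack in the definition allows sample moments to be used.

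### 5.1 Rate-Tracking Policy `LyTrack` Design

Fix a target $z$ with $\|z\|\le3$. The *deviation* of a pull is $D=Z-Xz$, so $\|D\|\le4$.

> **Algorithm 1: `LyTrack`$(z)$**
>
> Keep a list of pairs $(G,p)$, initially empty, where $G\in\mathbb R^d$ and $p$ is a distribution on arms. Let
> $$P=\{\theta\in\Theta:\langle\theta,G\rangle\ge-\beta\text{ for every listed }G\}.$$
> To start an *epoch*, take a frame $(\bar\theta,A)$ for the uniform distribution on $P$. Start a new boosted learner for $(\bar\theta,\langle\bar\theta,z\rangle)$, and set the vectors $G_0,G_{\pm1},\dots,G_{\pm d}$ to zero.
>
> When called with a weight $\theta$:
>
> 1. If $\theta\notin P$, choose a listed $(G,p)$ with $\langle\theta,G\rangle<-\beta$. Pull an arm drawn from $p$, and return.
> 2. Otherwise pull the learner's next arm and give it the observation. Put $y=A^{-1}(\theta-\bar\theta)/(d+2)$, $w_0=1$ and $w_{\pm j}=\max\{\pm y_j,0\}$. Add $w_iD$ to $G_i$ for each $i$.
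> 3. If $\langle\bar\theta,G_i\rangle>3\beta$ for some $i$, stop and *reject $z$ with normal $\bar\theta$*.
> 4. Otherwise, if $\|A^\top G_i\|\ge40\beta$ for some $i$, append one such $(G_i,p)$ to the list and start a new epoch. Here $p$ draws the learner's arms of this epoch in proportion to their coefficients $w_i$.

*Intuition:* The learner may do badly for the actual weights even though its average outcome looks harmless, because its arms can be correlated with the weights. The vectors $G_{\pm j}$ detect this correlation. Their coefficients are fixed before each outcome is drawn, so their errors are martingales.

**Proposition 3 (Performance of `LyTrack`).** Let $\kappa=2500\,d^3\beta\ln T$. Suppose that `LyTrack`$(z)$ is called at most $T$ times with adaptive weights. With probability at least $1-\delta/T$:

(a) After every call, the sum of $\langle\theta,D\rangle$ over the calls so far is at most $\kappa$.

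(b) A rejection with normal $h$ is *valid*, meaning that $\langle h,z'-z\rangle\ge1/T$ for all $z'\in\mathcal K$.

The proof is in Appendix C.

### 5.2 Adaptive-Weight Policy `LyAny` Design

The parameter $\omega\ge1$ represents the cost of one set of trackers.

> **Algorithm 2: `LyAny`**
>
> Set $S=19200\,d\omega$, $\Lambda=0$ and $\mathcal C=\{z:\|z\|\le2\}$. Repeat the following *stage*.
>
> 1. Take a frame $(\bar z,A)$ for the density proportional to $e^{-\langle\Lambda,z\rangle/S}$ on $\mathcal C$. Start a new `LyTrack` for each of the $2d$ targets $\bar z\pm Ae_j/20$. Set $\Delta=0$.
> 2. Given $\theta_n$, call the tracker whose target $z$ minimizes $\langle\theta_n,z\rangle$. Add $X_n\theta_n$ to $\Delta$.
> 3. Repeat step 2 until a target is rejected or $\|A^\top\Delta\|_\infty\ge40\omega$.
> 4. If $z$ was rejected with normal $h$, replace $\mathcal C$ by $\{z'\in\mathcal C:\langle h,z'-z\rangle\ge0\}$. In either case add $\Delta$ to $\Lambda$.

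A cut that would leave $\mathcal C$ with empty interior is skipped. This never happens when all rejections are valid.

**Proposition 4 (Stages Pay for Themselves).** Suppose that all rejections are valid. Fix $t\le T$. For each stage $k$ with a pull by time $t$, let $\Delta_k$ be its vector $\Delta$, truncated at time $t$. Let $b_k$ be the minimum of $\langle\Delta_k,\cdot\rangle$ over its targets. Whatever rule selects the tracker in step 2, every $z\in\mathcal K$ satisfies

$$
\sum_k(b_k+\omega)\le\sum_{n\le t}X_n\langle\theta_n,z\rangle+20000\,d^2\omega\ln(2T).
$$

The last term does not depend on the number of stages, which may be large. This gives our main result.

**Theorem 1 (Performance of `LyAny`).** Let Assumption 1 hold, and take $\omega=2d\kappa$. Write $L=\ln(dT/\delta)$. For any adaptive weights, with probability at least $1-\delta$,

$$
\mathtt{DR}(T)\le\Gamma:=40000\,d^3\kappa\ln(2T)=O\Big(d^6L^3\big(\mathcal R+\sqrt{TL}\big)\Big).
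$$

Both results are proved in Appendix D.

**Remark 1.** The policy never estimates the mean of an individual arm. It only runs learners and repeats arms that they proposed. Its frames belong to log-linear densities on explicit convex bodies, so log-concave sampling computes them with high probability (Lovász and Vempala 2007). Apart from the learners, the running time is then polynomial in $d$, $T$ and $\ln(1/\delta)$.

### 5.3 Drift-Plus-Penalty Policy Design

We return to problem (1), with $B\ge2$ and the scaling of Section 4. Let $T=\lceil2B/\mu\rceil$. Compute $\Gamma$ with $\delta/T$ in place of $\delta$, and put $\Xi=\rho\Gamma$ and $\eta=1/(32\Xi)$. Define virtual queues and two functions of them:

$$
Q_{n+1}=[Q_n+Y_n-cX_n]_+,
$$

$$
\Phi(Q)=\frac1{\eta m}\sum_{j}\big(e^{\eta Q_j}-1-\eta Q_j\big),\qquad H(Q)=\frac1m\sum_je^{\eta Q_j}.
$$

The policy runs in *phases* with $M=4,8,16,\dots$. Each phase resets the queues to zero and starts a new `LyAny` with weights

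$$
\theta_n=\big(1,\nabla\Phi(Q_n)\big)/M .
$$

The phase ends as soon as $H(Q)>M$. If the budget survives $T$ pulls, the policy continues arbitrarily.

**Theorem 2 (Regret and Window Violation).** Let Assumption 1 hold. With probability at least $1-\delta-e^{-B/4}$,

$$
\max_{t\le N(B)}\sum_{n\le t}(r^*X_n-R_n)\le8\Xi,\qquad \mathtt{VIO}(B)\le50\,\Xi\ln^2(mT).
$$

In particular, the total reward is at least $r^*B-8\Xi$.

Suppose also that some stationary randomized policy has penalty rates at most $c-\epsilon\mathbf 1$, and that $s:=51\,\Xi\ln^2(mT)/B\le\epsilon$. Run the policy with levels $c-s\mathbf 1$. With the same probability, the total penalty is at most $cB$ and the total reward is at least

$$
r^*B-8\Xi-\frac{51\,r^*\Xi\ln^2(mT)}{\epsilon}.
$$

The first part needs no Slater condition, and the policy in the second part does not use $\epsilon$. A quadratic Lyapunov function gives the corresponding result for physical queues.

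**Corollary 1 (MaxWeight with Any Learner).** Let Assumption 1 hold with unit costs. Let $Q_1=0$ and $Q_{n+1}=[Q_n+Z_n]_+$, and suppose that $\mathcal K$ contains a point $z\le-\epsilon\mathbf 1$ with $\epsilon>0$. Run `LyAny` with $\theta_n=Q_n/\max\{3\Gamma,\|Q_n\|\}$, where $\Gamma$ is as in Theorem 1. With probability at least $1-\delta$,

$$
\max_{n\le T}\|Q_n\|\le3\Gamma,\qquad \frac1T\sum_{n\le T}\|Q_n\|_1\le\frac{4\Gamma^2}{\epsilon T}.
$$

If $\mathcal R=C\sqrt T$ with $C\ge1$, the average backlog is $\tilde O(\operatorname{poly}(d)\,C^2/\epsilon)$. Both statements are proved in Appendix E.

### 5.4 Weights Revealed after the Pull

Queue lengths are known before each decision, but external weights such as prices may not be. In that case we drive each tracker by its own virtual queue and randomly delay its pulls. The delays prevent an oblivious sequence from aligning with the tracker's fluctuations.

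**Theorem 3 (Adversarial Weights).** Let Assumption 1 hold with unit costs. Let $\theta_1,\dots,\theta_T\in\Theta$ be fixed in advance, with $\theta_n$ revealed only after pull $n$. There is a policy with

$$
\mathbb E\sum_{n\le T}\langle\theta_n,Z_n\rangle-\min_{z\in\mathcal K}\sum_{n\le T}\langle\theta_n,z\rangle
=O\Big(d^6\ln^4(dT)\big(\mathcal R+\sqrt{T\ln(dT)}\big)\Big).
$$

The policy and the proof are in Appendix F.

Constant weights are a special case of both Theorem 1 and Theorem 3. Hence, for any unit-cost class, the minimax regrets for fixed, announced adaptive, and hidden oblivious weights agree up to an additive $\sqrt T$ and a factor polynomial in $d$ and $\log T$.

## 6 Examples

In both examples the costs are one and $d$ is fixed.

*Convex bandits.* Let the arms form a convex body in $\mathbb R^p$, with concave mean reward and convex mean penalties. All of these functions are unknown and observed with noise at one point per pull. Fokkema et al. (2024, Theorem 2) give $\mathcal R=\tilde O(p^{3/2}\sqrt T)$ for a fixed bounded convex loss, if computation is unrestricted. Theorem 2 gives the same order for regret and window violation.

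*Episodic reinforcement learning.* Let an arm be a policy, a pull be an episode, and $Z$ be a vector of observed trajectory statistics. Take any class of Markov decision processes in which each fixed combination of these statistics can be learned with $\tilde O(\sqrt T)$ regret. Then the same rate holds with constraints on every window of episodes, and with obliviously chosen adversarial rewards in the span of the statistics. Neither a simulator nor reward-free exploration is required.

## 7 Conclusion

Lyapunov control with bandit feedback is possible whenever each fixed linear objective can be learned. For rates of order $\sqrt T$ or larger, it preserves the dependence on the horizon up to logarithms. We have not determined the optimal dependence on $d$, which for $\sqrt T$-regret learners lies between $d^{1/2}$ and $d^6$. Our constants are large, and direct methods remain preferable when good confidence sets are available. It is also open whether the knowledge of $\mathcal R$ can be removed.

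## Appendix A: Preliminary Results

We use three published facts.

**(F1)** A martingale $M_n\in\mathbb R^d$ with $M_0=0$ and increments of norm at most $8$ satisfies $\mathbb P(\max_{n\le T}\|M_n\|\ge s)\le2e^{-s^2/(128T)}$ (Pinelis 1994, Theorem 3.5). At $s=\nu$ the right side equals $\delta_0/(2J)$.

**(F2)** Linear images of log-concave vectors are log-concave. A real log-concave variable $U$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(U\le0)\ge1/e$ and $\mathbb P(|U|>t)\le e^{1-t}$ (Lovász and Vempala 2007, Section 5).

**(F3)** If $\xi$ is uniform on a convex body $P\subset\mathbb R^d$, then $|\langle v,\theta-\mathbb E\xi\rangle|\le(d+1)\operatorname{sd}\langle v,\xi\rangle$ for all $v$ and all $\theta\in P$ (Kannan, Lovász and Simonovits 1995, Theorem 4.1).

**Lemma 1 (Frames).** Let $(\bar\xi,A)$ be a frame for $\xi$. Let $v\ne0$ and $\sigma=\|A^\top v\|$.

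(a) $\mathbb P(\langle v,\xi-\bar\xi\rangle\ge-\sigma/10)\le0.89$.

(b) If $\sigma\le1/50$, then $\ln\mathbb E\,e^{\langle v,\xi-\bar\xi\rangle}\le\sigma/(80\sqrt d)+3\sigma^2$.

(c) If $\sigma\le1/100$ and $\mathbb P(E)\le0.89$, then $\ln\mathbb E[\mathbf 1_Ee^{\langle v,\xi-\bar\xi\rangle}]\le-1/20$.

(d) If $\xi$ is uniform on $P$, then $\|A^{-1}(\theta-\bar\xi)\|\le d+2$ for all $\theta\in P$.

Parts (b) and (c) also hold for $v=0$.

*Proof.* Write $\langle v,\xi-\mathbb E\xi\rangle=\sigma'U$, with $U$ as in (F2) and $\sigma/2\le\sigma'\le\sigma$.

(a) The event implies $U\ge-2(\frac1{10}+\frac1{80})\ge-\frac14$. By (F2), this has probability at most $1-\frac1e+\frac14<0.89$.

(b) Integrating the tail bound gives

$$
\mathbb E[U^2e^{\sigma'|U|}]\le e\int_0^\infty t^2e^{-(1-\sigma')t}\,dt=\frac{2e}{(1-\sigma')^3}\le6 .
$$

Since $e^y\le1+y+\frac12y^2e^{|y|}$, we get $\mathbb Ee^{\sigma'U}\le1+3\sigma^2$. The shift from $\mathbb E\xi$ to $\bar\xi$ adds at most $\sigma/(80\sqrt d)$ to the logarithm.

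(c) By Cauchy–Schwarz and part (b) for $2v$, the logarithm is at most $\frac12\ln0.89+\sigma/80+6\sigma^2<-\frac1{20}$.

(d) By (F3), $|\langle v,\theta-\bar\xi\rangle|\le(d+2)\|A^\top v\|$ for every $v$. ∎

**Lemma 2 (Boosting).** Under Assumption 1, for each $(\theta,u)$ there is a policy with $\sum_{n\le T}(\ell(a_n)-\ell^*)\le\beta$ with probability at least $1-\delta_0$, where $\ell^*=\inf\ell$.

*Proof.* Run $J$ independent copies of the learner in rounds, with one pull per surviving copy in each round. After each round, discard every copy whose total observed loss $\sum(\langle\theta,Z\rangle-uX)$ exceeds the smallest surviving total by more than $2\mathcal R+2\nu$.

For the analysis, continue each copy to $T$ pulls. By Markov's inequality, with probability at least $1-2^{-J}\ge1-\delta_0/2$, some copy has $\sum(\ell(a_n)-\ell^*)\le2\mathcal R$. The terms are nonnegative, so this also bounds each prefix. By (F1), with probability at least $1-\delta_0/2$, every observed total stays within $\nu$ of the corresponding sum of means.

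On these events, after $j$ rounds the good copy has total at most $j\ell^*+2\mathcal R+\nu$, and every copy has total at least $j\ell^*-\nu$. So the good copy is never discarded. Each survivor then has total at most $j\ell^*+4\mathcal R+3\nu$, and hence regret at most $4\mathcal R+4\nu$. One more pull adds at most $8$. Summing over the copies gives $\beta$. ∎

A learner's own observations have the same law whether or not it is paused between pulls. Lemma 2 therefore also applies to learners that are interleaved with other pulls or stopped early.

## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Mean costs are at least $\mu$, so $\mathbb EN(B)<\infty$. By optional stopping, with all sums over $n\le N(B)$,

$$
\frac{\mathbb E\sum Z_n}{\mathbb E\sum X_n}=\frac{\mathbb E\sum g(a_n)}{\mathbb E\sum x(a_n)} .
$$

The right side is a weighted average of the vectors $g(a)/x(a)$, so it lies in $\mathcal K$. Also $B<\mathbb E\sum X_n\le B+1$. For a policy that is feasible in (1), the penalty rates of this point are therefore at most $c$. Its reward rate is then at most $r^*$, which gives the claim. ∎

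**Proof of Proposition 2.** Take $k\le T$ groups of two arms, and known unit vectors $v_1,\dots,v_k\in\mathbb R^{d-1}$. Put $n_0=\lceil2T/k\rceil\le3T/k$ and $\varepsilon=1/(8\sqrt{2n_0})$. An arm of group $i$ returns $Z=(I,v_i)/\sqrt2$. The variable $I$ is Bernoulli, with mean $\frac12-\varepsilon$ for one unknown *good* arm of the group and mean $\frac12$ for the other.

For a fixed weight, a best group is determined by the $v_i$. Running the two-armed algorithm of Audibert and Bubeck (2009) in that group gives $\mathcal R=O(\sqrt T)$.

Choose the good arms independently and uniformly. Call a pull *early* if it is among the first $n_0$ pulls of its group. We use the standard change of measure (Auer et al. 2002).

Fix a group and the good arms of the other groups. Stop the history at this group's $n_0$th pull, or at $T$. Its two possible laws have Kullback–Leibler divergence at most $4\varepsilon^2n_0$. By Pinsker's inequality, their total variation distance is at most $1/8$. So in this group, early good pulls exceed early bad pulls by at most $n_0/8$ in expectation. Summing over groups, the expected number of early good pulls is at most $\frac12(T+\frac{3T}8)$. Therefore

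$$
\mathbb E\,\#\{\text{pulls that are not both early and good}\}\ge T/4.\tag{2}
$$

(a) Take $k=d-1$ and $v_i=e_i$. Let $\chi_n$ be the indicator vector of the groups already pulled $n_0$ times, and put $\theta_n=(1,\varepsilon\chi_n)/\sqrt2$. This weight has norm at most $1$, since $\varepsilon^2k\le k^2/(256T)\le1$.

Since $kn_0>T$, some group never reaches $n_0$ pulls. Its good arm has mean loss $\frac12(\frac12-\varepsilon)$ at every step. No pull has smaller mean loss, and each pull counted in (2) exceeds it by at least $\varepsilon/2$. Thus $\mathbb E\,\mathtt{DR}(T)\ge\varepsilon T/8=\Omega(\sqrt{dT})$.

(b) Take $k=\lceil T^{(d-2)/(d+2)}\rceil$, so that $\varepsilon$ has order $T^{-2/(d+2)}$. Choose the $v_i$ as a packing of the sphere with pairwise distances $\Omega(k^{-1/(d-2)})$. Let $\theta_n=(1,-v_i)/\sqrt2$, where $i$ is a group with fewer than $n_0$ pulls so far.

The best arm for $\theta_n$ is the good arm of group $i$. The other arm of that group loses an extra $\varepsilon/2$. An arm of group $j\ne i$ loses at least an extra $\|v_i-v_j\|^2/4$. Both amounts are $\Omega(T^{-2/(d+2)})$, and (2) gives the bound.

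In both parts the bound holds on average over the good arms, and hence for some choice of them. ∎

## Appendix C: Performance Bounds for `LyTrack`

**Proof of Proposition 3.** Let $\bar D(a)=g(a)-x(a)z$. By Lemma 1(d), all coefficients $w_i$ lie in $[0,1]$. For $G_i=\sum_nw_{n,i}D_n$, write $\bar G_i=\sum_nw_{n,i}\bar D(a_n)$. Consider the following events.

- In each epoch, the boosted learner has regret at most $\beta$.
- In each epoch, $\|G_i-\bar G_i\|\le\beta$ for all $i$ and at all times.
- Over the pulls made in step 1, every partial sum of $\langle\theta_n,D_n-\bar D(a_n)\rangle$ is at most $\beta$.

At most $T$ epochs contain a pull. So these statements involve at most $T(2d+2)+1\le5dT$ learners and martingales. By Lemma 2 and (F1), each fails with probability at most $\delta_0$, conditionally on the history at its start. All of them hold with probability at least $1-\delta/T$, and we work on this event.

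*(Counting epochs.)* Suppose that step 4 appends $G$. Step 3 did not apply, so $\langle\bar\theta,G\rangle\le3\beta$. Every $\theta$ that remains in $P$ therefore satisfies

$$
\langle\theta-\bar\theta,G\rangle\ge-4\beta\ge-\|A^\top G\|/10 .
$$

By Lemma 1(a), the volume of $P$ is multiplied by at most $0.89$.

On the other hand, $\|G\|\le4T$ and $\beta\ge4$, so $P$ always contains $\Theta/T$. The list thus has at most $d\ln T/\ln(1/0.89)\le9d\ln T$ entries, and there are at most $10d\ln T$ epochs.

*(Pulls in step 2.)* For these pulls $\theta_n=\bar\theta+(d+2)Ay_n$. Within one epoch this gives the identity

$$
\sum_n\langle\theta_n,D_n\rangle=\langle\bar\theta,G_0\rangle+(d+2)\sum_{j=1}^d\big\langle e_j,A^\top(G_{+j}-G_{-j})\big\rangle .
$$

Before the most recent such pull, neither test had been triggered. At that moment the right side was at most $3\beta+80d(d+2)\beta$. The most recent pull adds at most $4\le\beta$ to the left side. So each epoch contributes at most $244d^2\beta$, at all times.

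*(Pulls in step 1.)* Here $\langle\theta_n,G\rangle<-\beta$, so $\langle\theta_n,\bar G\rangle<0$. The mean deviation under $p$ is a positive multiple of $\bar G$. Hence $\langle\theta_n,D_n\rangle$ has negative conditional mean before the arm is drawn.

The third event must therefore center each term at this conditional mean. Precisely, in that event $\bar D(a_n)$ stands for $\mathbb E_{a\sim p}\bar D(a)$, the mixture $p$ being regarded as the action taken. The increments are again martingale differences bounded by $8$, so (F1) applies as stated. These pulls contribute at most $\beta$ in total.

Altogether the sum is at most $2440d^3\beta\ln T+\beta\le\kappa$, which proves (a).

*(Rejections.)* The current learner's mean loss is $\ell(a)=\langle\bar\theta,\bar D(a)\rangle$. If $\langle\bar\theta,G_i\rangle>3\beta$, then

$$
2\beta<\langle\bar\theta,\bar G_i\rangle=\sum_nw_{n,i}\big(\ell(a_n)-\ell^*\big)+\ell^*\sum_nw_{n,i}\le\beta+\ell^*\sum_nw_{n,i}.
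$$

The last step uses $w_{n,i}\in[0,1]$ and $\ell(a_n)\ge\ell^*$. It follows that $\ell^*>\beta/T\ge1/T$. Since $x(a)\le1$, every arm satisfies

$$
\langle\bar\theta,\,g(a)/x(a)-z\rangle=\ell(a)/x(a)\ge1/T .
$$

This inequality passes to the closed convex hull $\mathcal K$, which proves (b). ∎

## Appendix D: Performance Bounds for `LyAny`

**Proof of Proposition 4.** Let $\mathcal C_k$ and $\Lambda_k$ be the set and the vector after stage $k$. If the last stage is unfinished at time $t$, add its $\Delta$ and leave the set unchanged. Define

$$
F_k=S\ln\int_{\mathcal C_k}e^{-\langle\Lambda_k,z\rangle/S}\,dz .
$$

*(One stage.)* Let $\xi$ have the density used in stage $k$, with frame $(\bar z,A)$. Put $q=\|A^\top\Delta_k\|_\infty$. By the choice of the targets,

$$
b_k=\langle\Delta_k,\bar z\rangle-q/20 .
$$

Therefore

$$
F_k-F_{k-1}=-b_k-\frac q{20}+S\ln\mathbb E\Big[\mathbf 1\{\xi\in\mathcal C_k\}\,e^{-\langle\Delta_k,\xi-\bar z\rangle/S}\Big].\tag{3}
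$$

Since $\|\xi\|\le2$, the matrix $A$ has operator norm at most $4$. So the targets have norm at most $3$, as `LyTrack` requires. It also follows that $q\le40\omega+4\le80\omega$. Hence

$$
\sigma:=\|A^\top\Delta_k\|/S\le\sqrt d\,q/S\le1/240 .
$$

By Lemma 1(b), the last term of (3) is at most

$$
\frac{S\sigma}{80\sqrt d}+3S\sigma^2\le\frac q{80}+\frac{3dq^2}S\le\frac q{40}.
$$

Thus $F_k-F_{k-1}\le-b_k-q/40$ for every stage. If the stage ends with $q\ge40\omega$, this is at most $-b_k-\omega$.

Suppose instead that the stage ends by rejecting a target $z$ with normal $h$. Validity implies $h\ne0$. Every $z'\in\mathcal C_k$ satisfies

$$
\langle h,z'-\bar z\rangle\ge\langle h,z-\bar z\rangle\ge-\|A^\top h\|/20 .
$$

Lemma 1(a) gives $\mathbb P(\xi\in\mathcal C_k)\le0.89$. By Lemma 1(c), the last term of (3) is at most $-S/20\le-\omega$. So again $F_k-F_{k-1}\le-b_k-\omega$.

At most one stage is unfinished. Summing over the stages gives

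$$
\sum_k(b_k+\omega)\le\omega+F_0-F_{\rm last}.\tag{4}
$$

*(Lower bound on the potential.)* Fix $z\in\mathcal K$. All normals have norm at most $1$ and all rejections are valid. Hence every $\mathcal C_k$ contains the ball of radius $1/T$ around $z$, and no cut is skipped. On this ball, $\langle\Lambda_{\rm last},\cdot\rangle\le\langle\Lambda_{\rm last},z\rangle+1$, because $\|\Lambda_{\rm last}\|\le T$. Comparing its volume with that of $\mathcal C_0$ gives

$$
F_0-F_{\rm last}\le\langle\Lambda_{\rm last},z\rangle+1+Sd\ln(2T).
$$

Substitute this into (4), with $S=19200d\omega$ and $\Lambda_{\rm last}=\sum_{n\le t}X_n\theta_n$. ∎

**Proof of Theorem 1.** At most $T$ trackers are ever called. Apply Proposition 3 to each, conditionally on the history before its first call. With probability at least $1-\delta$, its conclusions hold for all of them.

Fix $t\le T$, and let $z_n$ be the target used at pull $n$. Summing over the pulls of stage $k$ up to time $t$,

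$$
\sum_n\langle\theta_n,Z_n\rangle=\sum_n\langle\theta_n,Z_n-X_nz_n\rangle+\sum_nX_n\langle\theta_n,z_n\rangle\le2d\kappa+b_k .
$$

The first sum is bounded by Proposition 3(a) for the $2d$ trackers. The second is at most $b_k$, because $X_n\ge0$ and $z_n$ is the best target for $\theta_n$. Now sum over the stages and apply Proposition 4 with $\omega=2d\kappa$. ∎

## Appendix E: Performance Bounds for the Queue-Based Policies

**Proof of Theorem 2.** Let the policy run for $T$ pulls regardless of the budget. Since $e^{-X}\le1-(1-1/e)X$ on $[0,1]$,

$$
\mathbb P\Big(\sum_{n\le T}X_n\le B\Big)\le e^{B-(1-1/e)\mu T}\le e^{-B/4}.
$$

Outside this event $N(B)\le T$.

The weights are nonnegative and satisfy $\|\theta_n\|_1=H(Q_n)/M\le1$, so they lie in $\Theta$. There are at most $T$ phases. With probability at least $1-\delta$, Theorem 1 holds in all of them.

*(Drift in one phase.)* Let $(-r^*,y^*)/\rho\in\mathcal K$ with $y^*\le c$, and put $U_n=Y_n-cX_n$. Theorem 1 and $\nabla\Phi(Q_n)\ge0$ give, for each prefix of the phase,

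$$
\sum_n(r^*X_n-R_n)+\sum_n\langle\nabla\Phi(Q_n),U_n\rangle\le\Xi M .
$$

Each summand of $\Phi$ is minimized at zero, so taking positive parts does not increase $\Phi$. Also $|U_{n,j}|\le1/\mu$ and $e^{\eta/\mu}\le2$. Taylor's theorem gives

$$
\Phi(Q_{n+1})-\Phi(Q_n)\le\langle\nabla\Phi(Q_n),U_n\rangle+\eta H(Q_n)/\mu^2 .
$$

Since $H(Q_n)\le M$ and $\Xi^2\ge T/\mu^2$, the last terms sum to at most $\Xi M$. For a prefix ending at pull $t$, we conclude that

$$
\sum_n(r^*X_n-R_n)+\Phi(Q_{t+1})\le2\Xi M.\tag{5}
$$

*(Bounding the regret.)* From $y\le e^y/2$ we get $\Phi\ge(H/2-1)/\eta$. At the end of a phase $H>M\ge4$, so $\Phi\ge M/(4\eta)=8\Xi M$. By (5), a completed phase has regret at most $-6\Xi M$. Every prefix of the next phase has regret at most $4\Xi M$.

The cumulative regret is therefore at most $8\Xi$ during the first phase, and negative afterwards.

*(Bounding the violation.)* The regret of any phase is at least $-T$. So a completed phase has $6\Xi M\le T$. Hence every phase has $M\le T$, and there are at most $\log_2T$ phases.

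Before each pull, $e^{\eta Q_{n,j}}\le mM\le mT$. So every queue is at most $32\Xi\ln(mT)+1/\mu\le33\Xi\ln(mT)$. Within a phase, the sum of $U_{n,j}$ over a window is at most the queue length at the end of that window. Splitting any window at the phase boundaries gives

$$
\mathtt{VIO}(B)\le33\Xi\ln(mT)\log_2T\le50\Xi\ln^2(mT).
$$

*(Zero violation.)* Mix the optimal rate with the Slater point, giving the latter weight $s/\epsilon$. The mixture is feasible for the levels $c-s\mathbf 1\ge0$, and has reward rate at least $(1-s/\epsilon)r^*$. The first part, applied at these levels, gives the reward bound. It also gives

$$
\sum_{n\le N(B)}Y_{n,j}\le(c_j-s)(B+1)+50\Xi\ln^2(mT)\le c_jB,
$$

where we used $c_j\le1/\mu\le\Xi$. ∎

**Proof of Corollary 1.** Work on the event of Theorem 1. Suppose that $\|Q_n\|\le3\Gamma$ for all $n\le t$, so that $\theta_n=Q_n/(3\Gamma)$. Then

$$
\|Q_{t+1}\|^2\le2\sum_{n\le t}\langle Q_n,Z_n\rangle+t\le6\Gamma^2-2\epsilon\sum_{n\le t}\|Q_n\|_1+T .
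$$

Since $T\le\Gamma^2$, the right side is at most $7\Gamma^2$. The first claim follows by induction. Taking $t=T$ and rearranging gives the second. ∎

## Appendix F: Proof of Theorem 3

Take $\delta=1/T$.

*(A tracker that needs no weights.)* For a target $z$, run `LyTrack`$(z)$ with the weights $Q_i/\max\{3\kappa,\|Q_i\|\}$. Here $Q_1=0$ and $Q_{i+1}=Q_i+D_i$, followed by taking positive parts if $\Theta$ is nonnegative. Call the resulting pulls the *base stream*. For the analysis, extend it to $T$ pulls, with all deviations set to zero after a rejection.

On the event of Proposition 3, induction gives

$$
\|Q_{i+1}\|^2\le2\sum_{l\le i}\langle Q_l,D_l\rangle+16T\le6\kappa^2+16T\le9\kappa^2 .
$$

So $\langle\theta,\sum_{i\in I}D_i\rangle\le6\kappa$ for every interval $I$ and every $\theta\in\Theta$. Let $\bar D_i$ be the mean deviation of the $i$th base arm, again zero after a rejection. By (F1), with probability at least $1-2\delta/T$,

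$$
\Big\langle\theta,\sum_{i\in I}\bar D_i\Big\rangle\le6\kappa+2\beta\le8\kappa\qquad\text{for all intervals }I\text{ and all }\theta\in\Theta.\tag{6}
$$

*(Random delays.)* The *delayed tracker* answers its first call with base pull $1$. Later calls form blocks $k=0,1,\dots$ of length $2^{k+1}$. In block $k$ it draws $U$ uniformly from $\{1,\dots,2^k\}$, and plays, in order:

1. $U$ filler pulls;
2. base pulls $2^k+1,\dots,2^{k+1}$;
3. $2^k-U$ filler pulls.

A filler repeats an arm drawn uniformly from the first $2^k$ base arms. Its outcome is not shown to the base stream. The delayed tracker stops when the base stream rejects, and its later deviations count as zero.

Condition on a base stream that satisfies (6). Fix $\theta\in\Theta$ and a position in block $k$. As $U$ varies, the base indices that can occupy this position form an interval, and each has probability $2^{-k}$. By (6), they contribute at most $8\kappa2^{-k}$ to the expected inner product of $\theta$ with the mean deviation of the arm played. Fillers contribute at most $8\kappa2^{-k}$, also by (6).

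A block thus contributes at most $32\kappa$, and $T$ calls meet at most $\log_2T$ blocks. Write $D'_n$ for the deviation at call $n$. For any deterministic weights $\theta'_n\in\Theta$ and any $N\le T$,

$$
\mathbb E\sum_{n\le N}\langle\theta'_n,D'_n\rangle\le4+32\kappa\log_2T+4T\cdot\frac{2\delta}T\le40\kappa\log_2T.\tag{7}
$$

*(The policy.)* Run Algorithm 2 with delayed trackers and $\omega=81d\kappa\log_2T$. In step 2, draw the target $z_n$ by exponential weights over the $2d$ targets, restarted at each stage, with losses $\langle\theta_n,z\rangle\in[-3,3]$. With a fixed learning rate tuned to $T$, the regret of these sampling distributions on every prefix is at most $6\sqrt{T\ln(2d)/2}\le\kappa$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

*(One stage.)* Condition on the history at the start of stage $k$. The sampling distributions are then deterministic, and so is the time at which $\|A^\top\Delta\|_\infty$ reaches $40\omega$. We may generate the sequence of sampled targets and the $2d$ delayed streams in advance, independently of each other.

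Fix one tracker. Let $N$ be the number of calls it would receive if its own rejection did not end the stage. Both $N$ and the weights at these calls are independent of its stream. Its own rejection is already accounted for by the zero deviations. So (7) bounds its expected contribution.

The stage ends at a stopping time. Hence the expected loss of the sampled targets equals the expected loss of the sampling distributions. Conditionally on the start of the stage, we obtain

$$
\mathbb E\sum_{n\in\text{stage }k}\langle\theta_n,Z_n\rangle\le\mathbb E\,b_k+\kappa+2d\cdot40\kappa\log_2T\le\mathbb E\,[b_k+\omega].
$$

*(Summing the stages.)* The expected total loss is therefore at most $\mathbb E\sum_k(b_k+\omega)$. Fix $z\in\mathcal K$. With probability at least $1-1/T$, all rejections are valid and Proposition 4 applies. Otherwise we use the bound

$$
\sum_k(b_k+\omega)-\sum_{n\le T}\langle\theta_n,z\rangle\le T(\omega+4).
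$$

The expected regret is thus at most $20000d^2\omega\ln(2T)+\omega+4$, which has the stated order. ∎
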